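# The Exact Order of Convergence of Primal-Dual Interior-Point Methods with Steps Close to the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Tapia proved that the duality gap $g$ in primal-dual interior-point methods for linear programming converges quadratically if the iterates stay uniformly centered and both the centering parameter $\sigma$ and the step defect $1-\tau$ are $O(g)$. We determine what remains of this rate without the centrality assumption. Suppose that the gap tends to zero, that all limit points are strictly complementary, that $\sigma$ is of exact order $g$, and that $1-\tau$ lies between multiples of $g^\kappa$ and $g$, where $\kappa>1$. Let $d\ge1$ be the larger of the dimensions of the primal and dual solution sets. We show that the worst-case Q-order of the gap is exactly

$$2-\sqrt{\kappa-1}\,\tan\Big(d\arctan\tfrac12\sqrt{\kappa-1}\Big)$$

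when $\kappa$ is below an explicit threshold $\kappa_d$, and is one otherwise. The thresholds are $3,\ 9/5,\dots$ and decrease to one. For each $d$, a single linear program with $2d+2$ variables attains the worst case for every $\kappa$.

## 1 Introduction

Our setting is the linear program

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m<n$. Let $U$ be the null space of $A$. A pair $z=(x,y)\ge0$ is feasible if $Ax=b$ and $y-c\in U^\perp$, and is a solution if in addition its duality gap $g=x^Ty$ vanishes. We assume that a strictly feasible (positive) pair exists. As usual, $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, and $e$ is a vector of ones.

**Algorithm 1 (Generic Primal-Dual Algorithm)** Start from a strictly feasible $z^0$. At an iterate $z=z^k$ with gap $g=g_k$:

1. Select $\sigma\in[0,1)$ and put $\mu=\sigma g/n$.
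2. Find $\Delta x\in U$ and $\Delta y\in U^\perp$ such that $Y\Delta x+X\Delta y=\mu e-XYe$.
3. Select $\tau\in(0,1)$ and put $\alpha=\min(1,\tau\hat\alpha)$, where $\hat\alpha=\sup\{t:z+t\Delta z\ge0\}$.
4. Put $z^{k+1}=z^+=z+\alpha\Delta z$.

The new gap is

$$g_+=(1-\alpha+\alpha\sigma)\,g, \tag{1.2}$$

and $\alpha$ is the largest number in $(0,1]$ for which

$$z+\alpha\Delta z\ge(1-\tau)z. \tag{1.3}$$

The local theory of Algorithm 1 began with Zhang, Tapia and Dennis [11]. Zhang and Tapia [10] removed from that theory the assumptions of nondegeneracy and of convergence of the iterates. They kept the centrality condition

$$\min(XYe)\ge\gamma g/n\quad\text{for some fixed }\gamma>0. \tag{1.4}$$

Ye, Güler, Tapia and Zhang [9] and Mehrotra [4] proved quadratic convergence of the predictor-corrector method on degenerate problems. Gonzaga [1] obtained it with one Newton step per iteration, and Gonzaga and Bonnans [2] obtained higher orders by reusing the Jacobian. All of these methods keep their iterates near the central path. Tütüncü [7] proved quadratic convergence on degenerate problems without path following, using a different search direction.

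Condition (1.4) restricts the iterates, whereas the user selects only $\sigma$ and $\tau$. The theorem of Zhang and Tapia places no lower bound on $1-\tau$, and by (1.2) a longer step always gives a smaller next gap. One may therefore ask whether (1.4) can also be removed, perhaps at the price of a polynomial lower bound $1-\tau\ge g^\kappa$.

We show that for every $\kappa>1$ the quadratic rate is then lost, and we compute the loss exactly. It depends on the dimension $d$ of the solution sets. For example, when $\kappa=3/2$, the worst-case order under the assumptions of Section 3 is $7/4$ for $d=1$, is $10/7$ for $d=2$, and is one for $d\ge3$. We know of no earlier result of this kind, either as a rate or as a matching example. The grouping of variables into layers of different magnitude, which underlies both of our proofs, is in the spirit of Vavasis and Ye [8].

Section 2 collects notation and known results. Section 3 proves the rate. Section 4 constructs sequences that attain it; these use $\tau=1-g^\kappa$ below the threshold and let $\sigma/g$ vary in a fixed interval. That section also gives a finite-horizon lower bound for the fixed rule $\sigma=g/4$, $\tau=1-g^\kappa$. Section 5 contains final remarks.

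## 2 Preliminaries

The Q-order of a positive sequence $g_k\to0$ is $\liminf_k\ln g_{k+1}/\ln g_k$.

All strictly complementary solutions have the same supports $I_x$ and $I_y$, and these partition $\{1,\dots,n\}$. For $G\subset I_x$, let $U_G$ be the space of vectors in $U$ supported in $G$. For $G\subset I_y$, define $U_G$ in the same way from $U^\perp$. Put $\nu(G)=\dim U_G$ and

$$d=\max\{\nu(I_x),\nu(I_y)\}.$$

Thus $d$ is the larger of the dimensions of the primal and dual solution sets.

The result that we take as our starting point is Theorem 3.2 of [10].

**Theorem 2.1 (Zhang–Tapia)** *Suppose that $g_k\to0$, that (1.4) holds for all $k$, and that $\sigma^k$ and $1-\tau^k$ are $O(g_k^\lambda)$ with $0<\lambda\le1$. Then $g_{k+1}=O(g_k^{1+\lambda})$.*

We use two further known facts, from [3] and from [5, 6] respectively.

**Lemma 2.1 (Güler–Ye)** *If a strictly feasible $z$ satisfies (1.4), then $z\ge(\gamma/n)z^*$ for every solution $z^*$.*

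**Lemma 2.2 (Stewart, Todd)** *For every subspace $V\subset\mathbf R^n$ there is a constant $\chi$ such that $\|u\|\le\chi\|u+Wv\|$ for all $u\in V$, $v\in V^\perp$ and all positive diagonal matrices $W$.*

Feasible points with bounded gap form a bounded set, because $x^Ty^0+y^Tx^0=g+g_0$.

For $\kappa>1$ define exponents by

$$\theta_0=0,\qquad(1+\theta_j)(2-\theta_{j-1})=1+\kappa+\theta_{j-1}. \tag{2.1}$$

Put $\kappa_0=\infty$. For $d\ge1$ put $\kappa_d=1+s_d^2$, where $s_d>0$ solves

$$d\arctan(s_d/2)+\arctan s_d=\pi/2 .$$

Then $\kappa_1=3$, $\kappa_2=9/5$, and $\kappa_d$ decreases to one with $\kappa_d-1\sim\pi^2/d^2$.

**Lemma 2.3** *Let $d\ge1$ and $1<\kappa<\kappa_{d-1}$. Put $s=\sqrt{\kappa-1}$ and $\phi=\arctan(s/2)$. Then $\theta_j=s\tan j\phi$ for $j\le d$, these numbers increase with $j$, and $\theta_{d-1}<1$. Moreover, $\theta_d-1$ has the sign of $\kappa-\kappa_d$.*

**Proof:** We have $d\phi<(d-1)\phi+\arctan s<\pi/2$. Relation (2.1) reads $\theta_j=(2\theta_{j-1}+s^2)/(2-\theta_{j-1})$, which is the addition formula for the tangent. Finally, $s\tan j\phi-1$ has the sign of $j\phi+\arctan s-\pi/2$. ∎

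## 3 The Order of Convergence without Centrality

We work under the following assumptions.

**A1** $g_k\to0$, and every limit point of $\{z^k\}$ is strictly complementary.

**A2** There are constants $a,\bar a>0$ such that, for all $k$,
$$a g_k\le\sigma^k\le\bar ag_k,\qquad ag_k^\kappa\le1-\tau^k\le\bar ag_k .$$

By Lemma 2.1, A1 is weaker than the first two hypotheses of Theorem 2.1. Assumption A2 is the case $\lambda=1$ of the remaining hypothesis, with lower bounds added.

**Theorem 3.1** *Let $\{z^k\}$ be generated by Algorithm 1. Assume A1 and A2 with $1<\kappa<\kappa_d$. Then*

*(i) $g_{k+1}=O(g_k^{2-\theta_d})$;*

*(ii) $\{z^k\}$ converges to a solution $z^*$, and $\|z^k-z^*\|=O(g_k^{1-\theta_d})$.*

The proof requires three lemmas. Call a strictly feasible $z$ *$\zeta$-regular* if $g\le1$, $\|z\|_\infty\le1/\zeta$, $x_i\ge\zeta$ on $I_x$, and $y_i\ge\zeta$ on $I_y$. In the lemmas, $z$ is $\zeta$-regular and the parameters satisfy A2. The letter $C$ and the symbol $O$ denote constants that depend only on the problem and on $\zeta,a,\bar a,\kappa$. Each statement has a symmetric counterpart with $x$ and $y$ interchanged.

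The share of index $i$ in the gap is $\omega_i=x_iy_i/g$, and we write $\omega(G)=\sum_{i\in G}\omega_i$.

**Lemma 3.1** *We have $|y_i+\Delta y_i|\le Cg^2$ for $i\in I_x$, and $|\Delta x_i|\le Cg/\omega_i$ for all $i$.*

**Proof:** The components $x_i$, $i\in I_y$, are $O(g)$. They are also components of $x-x^*\in U$ for any solution $z^*$. Hence there is $u\in U$ with $\|u\|=O(g)$ and $u_i=x_i$ on $I_y$. Likewise there is $v\in U^\perp$ with $\|v\|=O(g)$ and $v_i=y_i$ on $I_x$. Then $Yu+Xv=XYe+O(g^2)$, so

$$f:=Y(\Delta x+u)+X(\Delta y+v)=O(g^2).$$

Write $f=f'+f''$, with $f'$ supported in $I_x$ and $f''$ in $I_y$. Let $(u',v')$ and $(u'',v'')$ in $U\times U^\perp$ solve $Yu'+Xv'=f'$ and $Yu''+Xv''=f''$. Lemma 2.2 gives

$$\|v'\|\le C\|X^{-1}f'\|=O(g^2),\qquad\|u''\|\le C\|Y^{-1}f''\|=O(g^2).$$

For $i\in I_x$ we have $v_i''=-y_iu_i''/x_i=O(g^3)$. Therefore $y_i+\Delta y_i=v_i'+v_i''=O(g^2)$.

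For $i\in I_x$, the second claim follows from $y_i\Delta x_i=\mu-x_i(y_i+\Delta y_i)$. For $i\in I_y$, the counterpart of the first claim gives $\Delta x_i=O(g)$. ∎

In place of the single centrality measure $\min_i\omega_i$, we use the hierarchy

$$\psi_j(z)=\min\{\omega(G):\ G\subset I_x\text{ or }G\subset I_y,\ \nu(G)>d-j\},\qquad0\le j\le d .$$

The minimum of the empty set is taken to be one, so $\psi_0=1$.

**Lemma 3.2** *Let $0<t\le\psi_j(z)$ and $H=\{i\in I_x:\omega_i<t/n\}$. Then $\nu(H)\le d-j$ and $\operatorname{dist}(\Delta x,U_H)\le Cg/t$.*

**Proof:** The first claim holds because $\omega(H)<t$. The linear map on $U$ that deletes the coordinates in $H$ has kernel $U_H$, and there are finitely many sets $H$. Hence $\operatorname{dist}(\Delta x,U_H)\le C\max_{i\notin H}|\Delta x_i|$. Lemma 3.1 bounds this maximum by $Cg/t$; for $i\in I_y$ we use $\Delta x_i=O(g)$ and $t\le1$. ∎

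The next lemma shows that a bound on one level of the hierarchy protects the following level.

**Lemma 3.3** *Let $1<\kappa<\kappa_d$, $1\le j\le d$ and $\gamma\in(0,1]$. There are $\gamma',\varepsilon>0$ with the following property. If $z$ and $z^+$ are $\zeta$-regular, $g\le\varepsilon$, and $\psi_{j-1}(z)\ge\gamma g^{\theta_{j-1}}$, then*

$$\psi_j(z^+)\ge\min\{\psi_j(z),\ \gamma'g_+^{\theta_j}\}.$$

**Proof:** Write $\theta=\theta_{j-1}$, so that $\theta<1$. By symmetry it is enough to bound $\omega^+(G)$ for a set $G\subset I_x$ with $\nu(G)\ge d-j+1$. Let $\beta\in(0,\gamma/n]$ be a constant to be fixed in Case 1.

*Case 1: $\omega_i<\beta g^\theta$ for all $i\in G$.* Apply Lemma 3.2 at level $j-1$ with $t=\gamma g^\theta$. Then $G\subset H$ and $\nu(H)\le d-j+1\le\nu(G)$, so $U_G=U_H$. Thus some $u\in U_G$ satisfies $\|\Delta x-u\|\le Cg^{1-\theta}/\gamma$.

By Lemma 3.1, $|\Delta y_i|\le C(\beta g^{1+\theta}+g^2)$ on $G$. Since $\Delta y^Tu=0$,

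$$\Big|\sum_{i\in G}\Delta x_i\Delta y_i\Big|=\Big|\sum_{i\in G}(\Delta x_i-u_i)\Delta y_i\Big|\le\frac C\gamma(\beta+g^{1-\theta})g^2 .$$

We have $\mu\ge ag^2/n$, so we can fix $\beta$ and $\varepsilon$ to make the right side at most $\mu/2$. Summing the identity

$$x_i^+y_i^+=(1-\alpha)x_iy_i+\alpha\mu+\alpha^2\Delta x_i\Delta y_i$$

over the nonempty set $G$ gives

$$\omega^+(G)\ge\frac{(1-\alpha)g\,\omega(G)+\alpha\mu/2}{(1-\alpha)g+\alpha n\mu}\ge\min\Big\{\omega(G),\frac1{2n}\Big\}.$$

*Case 2: $\omega_i\ge\beta g^\theta$ for some $i\in G$.* Then $y_i\ge\zeta\beta g^{1+\theta}$. Put $\rho=g_+/g$. By (1.2) and Lemma 3.1, there is a constant $C_1$ such that $y_i^+\ge\rho y_i-C_1g^2$.

If $\rho y_i\ge2C_1g^2$, then

$$y_i^+/g_+\ge y_i/(2g)\ge\tfrac12\zeta\beta\,g_+^{\theta_j}.$$

Otherwise $g_+<2C_1g^3/y_i\le(2C_1/\zeta\beta)\,g^{2-\theta}$. In this event (1.3), A2 and (2.1) give

$$y_i^+\ge a\zeta\beta\,g^{1+\kappa+\theta}=a\zeta\beta\,(g^{2-\theta})^{1+\theta_j}\ge a\zeta\beta\Big(\frac{\zeta\beta}{2C_1}\,g_+\Big)^{1+\theta_j}.$$

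Since $x_i^+\ge\zeta$, both alternatives yield $\omega^+(G)\ge\gamma'g_+^{\theta_j}$ for a suitable $\gamma'\le1/(2n)$. ∎

**Proof of Theorem 3.1:** By A1 and compactness, there is $\zeta>0$ such that $z^k$ is $\zeta$-regular for all large $k$. We claim that for each $j\le d$ there is $\gamma_j\in(0,1]$ with

$$\psi_j(z^k)\ge\gamma_jg_k^{\theta_j}\quad\text{for all large }k. \tag{3.1}$$

For $j=0$ take $\gamma_0=1$. If (3.1) holds for $j-1$, then Lemma 3.3 applies from some index $k_0$ onward. Since $g_k$ decreases, induction on $k$ gives (3.1) with $\gamma_j=\min\{\gamma',\psi_j(z^{k_0})\}$.

Now apply Lemma 3.2 and its counterpart with $j=d$. Here $U_H=\{0\}$, so

$$\|\Delta z\|\le Cg^{1-\theta_d}/\gamma_d. \tag{3.2}$$

Put $\delta=\|\Delta z\|/\zeta$. For each $i$, one of the ratios $\Delta x_i/x_i$ and $\Delta y_i/y_i$ is at most $\delta$ in absolute value, and the Newton equation shows that their sum is at least $-1$. Hence $\hat\alpha\ge1/(1+\delta)$, and

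$$g_+/g\le(1-\tau)+\delta+\sigma\le Cg^{1-\theta_d}/\gamma_d. \tag{3.3}$$

This proves (i). Summing (3.2) over the tail of the sequence proves (ii). ∎

Assumption A1 holds automatically once a single iterate is centered and has a small gap.

**Corollary 3.1** *Fix the problem, the constants in A2, $\kappa\in(1,\kappa_d)$ and $\gamma\in(0,1)$. There are $\varepsilon,C>0$ such that every sequence satisfying A2, with $g_0\le\varepsilon$ and with (1.4) at $k=0$, satisfies A1 and $g_{k+1}\le Cg_k^{2-\theta_d}$ for all $k$.*

**Proof:** By Lemma 2.1, $z^0$ is $2\zeta$-regular for some $\zeta\le1/2$ depending only on the problem and $\gamma$. Also $\psi_j(z^0)\ge\gamma/n$. Put $\gamma_0=1$ and $\gamma_j=\min\{\gamma/n,\gamma'\}$, where Lemma 3.3 supplies $\gamma'$ from $\gamma_{j-1}$.

Suppose that $z^0,\dots,z^k$ are $\zeta$-regular and satisfy the inequalities in (3.1). If $\varepsilon$ is small, (3.3) shows that each step at least halves the gap. Then (3.2) gives $\|z^{k+1}-z^0\|\le\zeta$. So $z^{k+1}$ is $\zeta$-regular, and Lemma 3.3 completes the induction. ∎

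## 4 Sharpness of the Order

Fix $d\ge1$, and put $m=d+1$, $n=2m$ and $K=\operatorname{diag}(1,\dots,m)$. Let $E$ be the $m\times d$ matrix whose $l$-th column has $1$ in row $l$, has $-\eta$ in row $l+1$, and is zero elsewhere. The small number $\eta>0$ will depend only on $d$. Consider

$$\min\ x_0\quad\text{s.t.}\quad x_0Ke+Ep+q=e,\qquad x_0\ge0,\quad p\in\mathbf R^d_+,\quad q\in\mathbf R^m_+. \tag{4.1}$$

The dual slacks of $x_0$, $p$ and $q$ are respectively

$$y_0=1+e^TKv,\qquad u=E^Tv,\qquad v,$$

and the gap is $g=x_0+e^Tv$. The solutions are the feasible points with $x_0=0$ and $v=0$. Hence the primal solution set has dimension $d$, and the dual solution is unique.

**Theorem 4.1** *If $\eta$ is sufficiently small, then for every $\kappa>1$ Algorithm 1 generates on (4.1) a sequence that satisfies A1 and A2 and has the following property.*

*(i) If $\kappa<\kappa_d$, then $\tau^k=1-g_k^\kappa$ for all $k$, and $0<\limsup_k g_{k+1}/g_k^{2-\theta_d}<\infty$.*

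*(ii) If $\kappa\ge\kappa_d$, then $\{g_k\}$ has Q-order one.*

*In both cases the iterates converge, and (1.4) holds along a subsequence.*

**Theorem 4.2** *Let $\eta$ be sufficiently small and $1<\kappa<\kappa_{d-1}$. Apply Algorithm 1 to (4.1) with the fixed rule $\sigma=g/4$, $\tau=1-g^\kappa$. There are $\gamma,C>0$ and starting points satisfying (1.4), with arbitrarily small gaps, for which*

$$\frac{g_{d+1}}{g_d}\ge\frac1{1+Cg_d^{\theta_d-1}} .$$

Thus the exponent in Corollary 3.1 cannot be raised even for this fixed rule. Every $\kappa>1$ lies in some interval $[\kappa_d,\kappa_{d-1})$, and for that $d$ the ratio $g_{d+1}/g_d$ stays bounded away from zero. If $\kappa_d<\kappa<\kappa_{d-1}$, the ratio tends to one with the initial gap.

The idea of the construction is to make the slacks $v_j,\dots,v_m$ block the step together, first for $j=1$, then for $j=2$, and so on. Each such step pushes a smaller group further from the central path.

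In this section, constants implied by $O$ depend only on $d$. Constants implied by $\asymp$ and $\lesssim$ may also depend on $\eta$ and $\kappa$. The symbol $o(1)$ refers to the limit in which the initial gap tends to zero with $d,\eta,\kappa$ fixed, and is uniform in all other choices.

For $1\le l\le d$, put $r_l=\eta v_{l+1}/u_l$. Then

$$v_l/u_l=1+r_l,\qquad v_l=\eta(1+1/r_l)\,v_{l+1}. \tag{4.2}$$

With the convention $r_0=0$, define $T(r)\in\mathbf R^m$ by

$$T_l(r)=2+r_l-r_{l-1}\quad(l\le d),\qquad T_m(r)=1-r_d .$$

Write $t=T(0)=(2,\dots,2,1)^T$ and $\bar v=v+\Delta v$.

**Lemma 4.1** *Suppose that $z$ is strictly feasible, $p\le3\eta e$, $r\le2me$, $g\le\eta$ and $\mu=O(g^2)$. If $\eta$ is small, then*

$$\bar v=\mu T(r)-x_0Kv+O(\eta g^2), \tag{4.3}$$

$$x_0+\Delta x_0=\mu+x_0e^TKv+O(g^3),\qquad\Delta p_l=O(g^2/u_l). \tag{4.4}$$

**Proof:** The Newton equations give

$$\Delta q_l=\frac{\mu-q_l\bar v_l}{v_l},\qquad\Delta p_l=\frac{\mu-p_l(E^T\bar v)_l}{u_l},\qquad\Delta x_0=\frac{\mu-x_0-x_0e^TK\bar v}{y_0}.$$

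Put $R=\operatorname{diag}(v)E\operatorname{diag}(u)^{-1}$. By (4.2), its nonzero entries are $R_{ll}=1+r_l$ and $R_{l+1,l}=-r_l$. Hence $R=O(1)$ and $e+Re=T(r)$.

Multiplying $\Delta x_0Ke+E\Delta p+\Delta q=0$ by $\operatorname{diag}(v)$ yields

$$\Big[\operatorname{diag}(q)+R\operatorname{diag}(p)E^T+\frac{x_0}{y_0}Kv\,e^TK\Big]\bar v=\mu T(r)-\frac{x_0-\mu}{y_0}Kv .$$

The matrix in brackets is $I+O(\eta)$, which gives (4.3). Substituting into the formulas for $\Delta x_0$ and $\Delta p_l$ gives (4.4). ∎

A *launching family* is a continuous map $\xi\mapsto(z,\mu,\Lambda)$, defined on a cube in $\mathbf R^m$ with center $\xi^*$, that has the following properties:

- $z$ is strictly feasible, and $p=p^*+o(1)$ with $p^*\in[\eta/2,2\eta]^d$.
- The ratios $x_0/g$, $v_l/g$, $\mu/g^2$ and $\Lambda/g^2$ lie between positive constants depending only on $d$.
- The Newton step at $z$ with parameter $\mu$ satisfies

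$$\bar v/\Lambda=L(\xi-\xi^*)+O(\sqrt\eta). \tag{4.5}$$

Here the cube and the nonsingular matrix $L$ depend only on $d$.

**Lemma 4.2** *Let $1<\kappa<\kappa_{d-1}$. Put $J=d+1$ if $\kappa<\kappa_d$, and $J=d$ otherwise. If $\eta$ is small, depending only on $d$, then every launching family with sufficiently small gaps has a member $(z^0,\mu,\Lambda)$ with the following property. Run Algorithm 1 from $z^0$ with $\tau=1-g^\kappa$, using $\mu$ in the first step and $\sigma=g/4$ afterward. Then, for $1\le j\le J$, the iterate $z^j$ satisfies:*

*(a) $g_j\asymp g_{j-1}^{2-\theta_{j-1}}$, $x_0=(1+o(1))g_j$, and $\|p^j-p^{j-1}\|\lesssim g_{j-1}^{1-\theta_{j-1}}$;*

*(b) $r_l=o(1)$ for $l<j$, and $v_{j-1}\asymp g_{j-1}^2$ if $j\ge2$;*

*(c) $v_l\asymp g_j^{1+\theta_j}$ for $l\ge j$; and if $j\le d$, then $r_d=2$ and $|r_l-2(m-l)|\le1$ for $j\le l<d$.*

**Proof:** We construct trial points that satisfy (a)–(c) and depend continuously on finitely many unknowns. We then choose the unknowns so that the trial points are true iterates.

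*The unknowns.* They are $\xi$ and numbers $r^{(j)}_l$, for $1\le j\le l<d$, with $|r_l^{(j)}-2(m-l)|\le1$. We also put $r_d^{(j)}=2$.

By (4.2), prescribing $r_l=r^{(j)}_l$ for $j\le l\le d$ determines $(v_j,\dots,v_m)$ up to a positive factor. Given a current point with gap $g$, let the *$j$-th target* $(\hat v_j,\dots,\hat v_m)$ be the vector of this shape for which

$$\min\big(\{\hat v_l/v_l:j\le l\le m\}\cup\{\hat u_l/u_l:j\le l\le d\}\big)=g^\kappa. \tag{4.6}$$

Here $\hat u_l=\hat v_l-\eta\hat v_{l+1}$. The target depends continuously on the current point and on the unknowns.

*The first trial step.* Let $z^1$ have primal part $x+\Delta x$, and let its vector $v$ be the first target. Then $\hat v_l\asymp g_0^{1+\kappa}$. By (4.4), the new $x_0$ is of exact order $g_0^2$ and $\|\Delta p\|\lesssim g_0$. Since $1+\kappa=2(1+\theta_1)$, properties (a)–(c) hold for $j=1$.

This trial step is the Newton step with $\alpha=1$ precisely when the defect

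$$(\bar v-\hat v)/\Lambda=L(\xi-\xi^*)+O(\sqrt\eta) \tag{4.7}$$

vanishes.

*The later trial steps.* Let $1\le j<J$, so that $0<\theta_j<1$. Suppose that $z=z^j$ satisfies (a)–(c) with $r_l=r_l^{(j)}$ for $l\ge j$. Now $\mu=g^2/(4n)$ and $v=o(g)$, so (4.3) becomes

$$\bar v/\mu=T(r)+O(\eta). \tag{4.8}$$

In particular, $\bar v_m=-\mu(1+O(\eta))$, and $\mu\le\bar v_l=O(\mu)$ for $l\le j$.

Let $\hat v$ be the $(j+1)$-th target. Its components satisfy $\hat v_l\asymp g^{1+\kappa+\theta_j}=o(\mu)$. Define $\alpha\in(0,1)$ by $(1-\alpha)v_m+\alpha\bar v_m=\hat v_m$. Then

$$1-\alpha\asymp g^{1-\theta_j},\qquad(1-\alpha)v_m=\mu(1+O(\eta)).$$

Define $z^{j+1}$ by

$$x^+=x+\alpha\Delta x,\qquad v_l^+=(1-\alpha)v_l+\alpha\bar v_l\ \ (l\le j),\qquad v_l^+=\hat v_l\ \ (l>j).$$

By (4.4), $x_0^+=(1-\alpha)x_0(1+o(1))$. Since $u_l\asymp v_l\gtrsim g^{1+\theta_j}$ for all $l$, we also have $\|\Delta p\|\lesssim g^{1-\theta_j}$. As $v^+=o(x_0^+)$, property (a) follows.

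For $l<j$, property (b) at $z^j$ gives $v_{l+1}=o(v_l)$, and so $\mu=o((1-\alpha)v_l)$. Consequently

$$v_l^+=(1-\alpha)v_l(1+o(1))\ \ (l<j),\qquad v_j^+\asymp\mu,\qquad v_{j+1}^+=o(\mu).$$

Thus $v_{l+1}^+=o(v_l^+)$ for all $l\le j$. This shows that $u^+>0$ and proves (b). Property (c) follows from (2.1) and the definition of the target.

By (4.2), $v_l\le2\eta v_m$ for $j\le l\le d$. Hence the defects of this trial step are

$$\frac{(1-\alpha)v_l+\alpha\bar v_l-\hat v_l}{\mu}=2+r_l^{(j)}-r^{(j)}_{l-1}+O(\eta),\qquad j<l\le d. \tag{4.9}$$

*Choice of the unknowns.* For each $j$, the affine part of (4.9) is a nonsingular triangular system in the $d-j$ unknowns $r^{(j)}_j,\dots,r^{(j)}_{d-1}$. It vanishes at $r_l^{(j)}=2(m-l)$.

Collect all unknowns in a vector $w$, which ranges over a box with center $w^*$. The defects (4.7) and (4.9) then have the form $M(w-w^*)+h(w)$. Here $M$ is nonsingular and depends only on $d$, while $h$ is continuous and $O(\sqrt\eta)$. For small $\eta$, the map $w\mapsto w^*-M^{-1}h(w)$ sends the box into itself. By Brouwer's theorem, all defects vanish for some $w$.

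*The step-lengths.* For this $w$, each trial step has the form $z+\alpha\Delta z$ with $\alpha\in(0,1]$. The variables $p$, $q$ and $y_0$ change by factors $1+o(1)$. Among the slacks in (4.6), the smallest factor is exactly $g^\kappa$. Every remaining variable changes by a factor that is $\gtrsim g$ in the first step and $\gtrsim1-\alpha\asymp g^{1-\theta_j}$ in the later steps. These factors exceed $g^\kappa$. By (1.3), $\alpha$ is the step-length of Algorithm 1 for $\tau=1-g^\kappa$. ∎

**Proof of Theorem 4.2:** Let $\xi$ range over the cube with center $\xi^*=K^{-1}t$ and half-width $1/(2m)$. On this cube, $\xi\ge e/(2m)$ and $e^T\xi<n$. For small $g$ put

$$\mu=\Lambda=\frac{g^2}{4n},\qquad x_0=\frac g2\Big(1+\sqrt{1-e^T\xi/n}\Big),\qquad v=\frac{\mu}{x_0}\xi,\qquad p=\eta e .$$

Then $x_0+e^Tv=g$ and $\sigma=g/4$. Condition (1.4) holds with $\gamma$ independent of $g$. Since $r=O(\eta)$, formula (4.3) gives $\bar v/\Lambda=-K(\xi-\xi^*)+O(\eta)$. So this is a launching family, and Lemma 4.2 applies.

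At $z^d$, formula (4.8) is valid and gives $\bar v_m\le-\mu/2$. Hence $\alpha\le v_m/(v_m+\mu/2)$, and

$$g_{d+1}/g_d\ge1-\alpha\ge1/(1+2v_m/\mu).$$

Finally, $v_m/\mu\asymp g_d^{\theta_d-1}$ by (c). ∎

To obtain an infinite sequence, we must be able to launch again. Call a strictly feasible point *ready* if $p\in[\eta/2,2\eta]^d$ and $\|v/x_0-t\|_\infty\le\sqrt\eta$. The next lemma uses the Faddeev–LeVerrier recursion for the characteristic polynomial of $K$.

**Lemma 4.3** *Let $\eta$ be small and let $z^0$ be ready, with a sufficiently small gap. Then $d$ full steps of Algorithm 1 with $\tau=1-g^\kappa$ lead from $z^0$ to every member of some launching family. In these steps, $\sigma/g$ lies between positive constants depending only on $d$, and $p$ moves by $\lesssim g_0$.*

**Proof:** For $\xi\in\mathbf R^m$ define

$$w^0=t,\qquad w^i=\xi_it-Kw^{i-1}\quad(1\le i\le m).$$

Let $\xi_i^*$ be the $i$-th elementary symmetric function of $1,\dots,m$. At $\xi=\xi^*$, induction shows that $w^i_l/t_l$ is the $i$-th elementary symmetric function of these numbers with $l$ omitted. Thus $w^i\ge e$ for $i\le d$, and $w^m=0$.

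Choose a cube about $\xi^*$ on which $\xi\ge e/2$ and $w^i\ge e/2$ for $i\le d$. We have $w^m=L(\xi-\xi^*)$, where $L$ has columns $(-K)^{m-i}t$. This is a scaled Vandermonde matrix and is therefore nonsingular.

Put $\Lambda_0=x_0^0$ and $\Lambda_i=\Lambda_{i-1}x_0^{i-1}$. At $z^{i-1}$ use $\mu=\xi_i\Lambda_i$. We claim that for $i\le d$ the full steps give

$$v^i/\Lambda_i=w^i+O(\sqrt\eta),$$

with $x_0^i/\Lambda_i$ between positive constants depending only on $d$.

The claim holds for $i=0$. If it holds for $i-1$, then $r=O(\eta)$ at $z^{i-1}$, and $\Lambda_i/g_{i-1}^2$ lies between such constants. Lemma 4.1 gives

$$\frac{\bar v}{\Lambda_i}=\xi_it-K\frac{v^{i-1}}{\Lambda_{i-1}}+O(\eta),\qquad\frac{x_0+\Delta x_0}{\Lambda_i}=\xi_i+e^TK\frac{v^{i-1}}{\Lambda_{i-1}}+O(g_{i-1}),$$

together with $\|\Delta p\|\lesssim g_{i-1}$. This proves the claim for $i$.

In these steps every variable changes by a factor $\gtrsim g$, so (1.3) accepts $\alpha=1$. The same computation with $i=m$ gives (4.5) for the family $(z^d,\xi_m\Lambda_m,\Lambda_m)$. ∎

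**Proof of Theorem 4.1:** (i) Starting from a ready point with small gap $g$, take the $d$ steps of Lemma 4.3. Follow them with the $d+1$ steps of Lemma 4.2, and number the iterates as in that lemma. The last of these steps satisfies

$$g_{d+1}\asymp g_d^{2-\theta_d}. \tag{4.10}$$

At $z^{d+1}$ we have $r=o(1)$ and $v=o(g_{d+1})$. Take one more step, with $\sigma=g_{d+1}/4$. By Lemma 4.1,

$$\bar v=\mu(t+O(\eta)),\qquad x_0+\Delta x_0=\mu(1+o(1)).$$

By (b), $u_l\gtrsim v_d\asymp g_d^2$ for all $l$. Hence

$$\|\Delta p\|\lesssim g_{d+1}^2/g_d^2\asymp g_d^{2-2\theta_d}=o(1).$$

Every variable changes by a factor $\gtrsim g_{d+1}$, so $\alpha=1$. The new point satisfies $\|v/x_0-t\|_\infty=O(\eta)\le\sqrt\eta$.

We have obtained a cycle of $n$ steps. It at least halves the gap, contains a step satisfying (4.10), and moves $p$ a total distance $\lesssim g^{1-\theta_d}$. It ends at a ready point as long as $p$ remains in $[\eta/2,2\eta]^d$. Throughout the cycle, $\sigma/g$ lies in a compact subinterval of $(0,\infty)$ that depends only on $d$.

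Start from $p=\eta e$ and $v=x_0t$, with $x_0$ so small that the total movement of $p$ over all cycles is at most $\eta/2$. The cycle can then be repeated indefinitely. The iterates converge to a solution with $p,q>0$ and $y_0=1$, so A1 holds. Assumption A2 holds by construction, and ready points satisfy (1.4) with a fixed $\gamma$. The limit superior is positive by (4.10) and finite by Theorem 3.1.

(ii) Choose exponents $\kappa^{(i)}>1$ increasing strictly to $\kappa_d$. The corresponding values $\theta_d^{(i)}$ increase to one. Recall that neither $\eta$ nor the bounds on $\sigma/g$ depend on the exponent.

For each $i$ choose $\varepsilon_i>0$ so small that consecutive cycles with exponent $\kappa^{(i)}$, begun at a ready point with gap at most $\varepsilon_i$, have the following properties:

- They are well defined as long as their initial points are ready.
- They move $p$ by at most $2^{-i-1}\eta$ in total.
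- Each contains a step with $\ln g_{k+1}/\ln g_k\le2-\theta_d^{(i)}+1/i$.

Start as in (i), with gap at most $\varepsilon_1$. For $i=1,2,\dots$, run one or more cycles with exponent $\kappa^{(i)}$, until the gap is at most $\varepsilon_{i+1}$. Since $g_k^\kappa\le1-\tau^k\le g_k$, Assumption A2 holds. The remaining assertions follow as in (i), and the Q-order is one. ∎

## 5 Concluding Remarks

Theorems 3.1 and 4.1 determine the worst-case Q-order under A1 and A2 for every $d\ge1$ and $\kappa>1$. They show that centrality differs from the two assumptions removed in [10]. The quadratic conclusion of Theorem 2.1 fails without it, even when the iterates converge to a strictly complementary solution and return infinitely often to a fixed wide neighborhood of the central path. Moreover, no exponent $\kappa>1$ guarantees a Q-order above one on all problems. In terms of $d$, such a guarantee requires $\kappa-1$ to be smaller than about $\pi^2/d^2$.

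Our examples rely on several slacks blocking a step almost simultaneously, and we make no claim that this is typical in computation. The infinite sequences of Theorem 4.1 arrange these coincidences by varying $\sigma/g$ within a fixed interval. When $\sigma/g$ is constant, Theorem 4.2 shows that the uniform local estimate is sharp, but we have not determined the worst asymptotic order along a single sequence. The exact order when $\sigma$ is of order $g^\lambda$ with $\lambda\ne1$ also remains open.
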